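# Projective Clustering Networks with Adaptive Delay and Fuzzy Similarity: Convergence of Learning for Almost Every Input Signal Under Slow Template Adaptation

Claude

*Autonomous unpublished manuscript*

We study the projective clustering network with adaptive delay (PART-D) when its binary similarity measure is replaced by a product of arbitrary monotone Lipschitz functions, a case left open by Wu, Zivari-Piran, Hunter, and Milton. For fast input neurons and fast delay adaptation, the network selects a single winner under explicit threshold inequalities, weaker than those known in the binary case. Let $\beta$, $\gamma$, $\delta$ be the time constants of the delays, the templates, and the bottom-up weights. If $\delta/\gamma$ and $\beta^2/(\gamma\delta)$ lie below a bound independent of the dimension of the data, the learning equations have a Lyapunov function. If the similarity functions are also piecewise $C^1$, then for almost every vector of input signals the weights and delays of the winner converge. Two examples show that neither the exceptional set of inputs nor the bound on $\delta/\gamma$ can be removed.

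## 1 Introduction

A sensory system that sorts its inputs into categories seldom meets a feature that simply matches or fails to match a memory. Can a network that grades its matches still reach a decision and settle on what it has learned? We consider this question for a network designed to cluster high-dimensional data.

In adaptive resonance theory (Carpenter & Grossberg, 1987), cluster neurons compete for an input, and the winner moves its template toward that input. In high dimensions, clusters often exist only with respect to some of the coordinates (Aggarwal, Procopiuc, Wolf, Yu, & Park, 1999). The PART network of Cao and Wu (2002, 2004) finds such projective clusters by blocking the signals of coordinates that differ from the template. Wu, Zivari-Piran, Hunter, and Milton (2011) obtained this selectivity from a physiological mechanism. In their PART-D network, dissimilar signals travel slowly and fade on the way.

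The main theorem of Wu et al. (2011) identifies the winner and the limits of its weights when similarity takes only the values 0 and 1. In their conclusion, they propose the fuzzy measure
$$h_{ij}=M(|f_p(x_i)-w_{ji}|)\,N(z_{ij}),$$
with monotone $M$ and $N$, and leave its qualitative theory open. Gan, Yin, Wang, and Wu (2014) review this line of work, and Hartung (2026) treats existence, uniqueness, and approximation for equations with adaptive delay. To our knowledge, the binary theorem has remained the strongest result on the long-term behavior of PART-D.

Here we extend that theorem to Lipschitz $M$ and $N$. No concavity or small-gain condition is imposed, and equilibria may be numerous or form continua. Under threshold inequalities and a separation of time scales, we prove that one neuron wins and that its weights approach the set of equilibria. For piecewise $C^1$ functions and almost every vector of input signals, they approach a single equilibrium. The binary theorem is recovered, apart from inputs exactly on the similarity threshold, under weaker inequalities.

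Section 2 explains what changes when similarity is graded and names the earlier ideas that we use. Section 3 gives the equations. Section 4 states the two theorems and proves the first, section 5 constructs the two examples, and section 6 lists what remains open.

## 2 Similarity Measures in Adaptive Resonant Networks

**2.1 Binary Similarity.** In the binary network, $h_{ij}=1$ when $|f_p(x_i)-w_{ji}|\le\sigma$ and $z_{ij}\ge\theta$, and $h_{ij}=0$ otherwise. Wu et al. (2011) show that these values do not change during a trial. The learning equations then decouple and can be integrated.

**2.2 Fuzzy Similarity.** A graded similarity changes as the weights change. A better match shortens the delay, which reduces the signal loss and improves the template. It also strengthens its own bottom-up weight and weakens all the others. For data in $m$ dimensions, learning is thus a coupled nonlinear system in $3m$ variables with feedback of both signs.

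With the templates frozen, the bottom-up weights form a competitive system of the type studied by Cohen and Grossberg (1983), and our Lyapunov function starts from theirs. The idea that lagging positive feedback is dissipative underlies the counterclockwise systems of Angeli (2006). To handle two successive lags, we use a shifted variable like the one that orders overdamped second-order systems (Baesens & MacKay, 2004).

To pass from a set of equilibria to one equilibrium, we follow Pego (1992) in applying Sard's theorem to a scalar coupling variable to obtain a curve of equilibria. We then use the principle that trajectories cannot drift along a normally hyperbolic curve (Hale & Massatt, 1982; Aulbach, 1984). The forms of these tools that we need are proved below.

## 3 PART-D with Fuzzy Similarity

Input neurons are indexed by $i\in\{1,\dots,m\}$ and committed cluster neurons $C_j$ by $j\in\{1,\dots,n\}$. Their activations are $x_i$ and $y_j$. The delays are $\tau_{ij}$, the templates $w_{ji}$, and the bottom-up weights $z_{ij}$. For a constant input $(I_1,\dots,I_m)$, the equations of Wu et al. (2011), with their choice of shunting constants, are

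$$\epsilon_p\dot x_i=-x_i+I_i, \tag{3.1}$$
$$\epsilon_c\dot y_j=-y_j+(1-y_j)[f_c(y_j)+T_j]-Cy_j\sum_{k\ne j}f_c(y_k), \tag{3.2}$$
$$T_j=D\sum_i z_{ij}f_p(x_i(t-\tau_{ij}))e^{-\alpha\tau_{ij}}, \tag{3.3}$$
$$\beta\dot\tau_{ij}=-\tau_{ij}+E(1-h_{ij}), \tag{3.4}$$
$$\gamma\dot w_{ji}=f_c(y_j)\big[-w_{ji}+f_p(x_i(t-\tau_{ij}))e^{-\alpha\tau_{ij}}\big], \tag{3.5}$$
$$\delta\dot z_{ij}=f_c(y_j)\Big[L(1-z_{ij})h_{ij}-z_{ij}(1-h_{ij})-z_{ij}\sum_{k\ne i}h_{kj}\Big], \tag{3.6}$$

and we take
$$h_{ij}(t)=M(|f_p(x_i(t))-w_{ji}(t)|)\,N(z_{ij}(t)). \tag{3.7}$$

A *trial* is an absolutely continuous solution with $x_i(-1)=0$, $y_j(0)=0$, $\tau_{ij}(0)=0$, $z_{ij}(0)\in[0,1]$, and $w_{ji}(0)\in\mathbb R$. Since $x_i(t)=I_i(1-e^{-(t+1)/\epsilon_p})$ is explicit, the other equations are ordinary differential equations. Under the assumptions below, they are locally Lipschitz between switches of $f_c$, and they preserve $y_j,z_{ij}\in[0,1]$ and $\tau_{ij}\in[0,E]$.

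The network resets an active neuron if its degree of match $\sum_i h_{ij}$ falls below a vigilance parameter $\rho$. We analyze equations 3.1 to 3.7 without reset and obtain a condition under which none is triggered.

## 4 Performance of PART-D Networks with Fuzzy Similarity

We assume the following throughout:

**H1:** The constants $C,D,L,\alpha$ and all time constants are positive, and $E,\eta_c\in(0,1)$. Moreover, $f_c(y)=1$ for $y\ge\eta_c$ and $f_c(y)=0$ otherwise.

**H2:** The function $f_p$ is nondecreasing and Lipschitz, $f_p(0)\ge0$, and all $I_i\ge0$.

**H3:** The function $M:[0,\infty)\to[0,1]$ is nonincreasing, $N:[0,1]\to[0,1]$ is nondecreasing, $N(0)=0$, and both are Lipschitz.

For convergence to a single point, we add:

**H4:** The functions $M$ and $N$ are piecewise $C^1$. That is, each bounded interval contains finitely many break points, and the functions are $C^1$ on the closed intervals between them.

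Put
$$a_i=f_p(I_i),\qquad g(h)=e^{-\alpha E(1-h)},\qquad q(h)=1-g(h),$$
$$h^*_{ij}=M(|a_i-w_{ji}(0)|)N(z_{ij}(0)),\qquad T_j^*=D\sum_i z_{ij}(0)\,a_i\,g(h^*_{ij}),$$
and let $K\ge1$ be an upper bound for $\operatorname{Lip}N$ and all $a_i\operatorname{Lip}M$.

Given $J$, call numbers $\sigma_i>0$, $\theta_i\in[0,1]$ *admissible* if, with $\underline h_i=M(\sigma_i)N(\theta_i)$,
$$\sigma_i>\max\{|a_i-w_{Ji}(0)|,\ a_iq(\underline h_i)\},\qquad 
\theta_i\le\min\Big\{z_{iJ}(0),\ \frac{L\underline h_i}{m+(L-1)\underline h_i}\Big\}. \tag{4.1}$$
For such a choice, set $T_{\min}=D\sum_i\theta_ia_ig(\underline h_i)$. Taking $\theta_i=0$ and $\sigma_i$ large is always admissible and gives $T_{\min}=0$, which suffices below when $\eta_c<1/2$.

**Theorem 1.** *Assume H1 to H3. Suppose that $T_j^*<T_J^*$ for all $j\ne J$ and that, for some admissible choice,*
$$\frac{T_j^*}{1+T_j^*+C}<\eta_c\quad(j\ne J),\qquad \eta_c<\min\Big\{\frac{T_J^*}{1+T_J^*},\frac{1+T_{\min}}{2+T_{\min}}\Big\}. \tag{4.2}$$
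*If $\epsilon_p$ and $\beta/\epsilon_c$ are sufficiently small, then the following hold for all $\gamma,\delta>0$:*

*i. Inhibition of the losers: $y_j(t)<\eta_c$ for $j\neq J$ and $t\ge0$, so the weights of these neurons do not change.*

*ii. Lasting excitation of the winner: There is $\Gamma\in(0,\infty)$ with $y_J(t)<\eta_c$ for $t<\Gamma$ and $y_J(t)>\eta_c$ for $t>\Gamma$.*

*iii. Persistence of similarity: $z_{iJ}(t)\ge\theta_i$ and $h_{iJ}(t)\ge\underline h_i$ for $t\ge0$. In particular, $C_J$ is never reset if $\rho\le\sum_i\underline h_i$.*

*Furthermore, there is $\varepsilon>0$, depending only on $K$, $L$, and $\alpha E$, such that the following hold if also*
$$\delta\le\varepsilon\gamma,\qquad \beta^2\le\varepsilon\gamma\delta. \tag{4.3}$$

*iv. Stabilization: As $t\to\infty$, the derivatives of $\tau_{iJ}$, $w_{Ji}$, $z_{iJ}$ tend to zero. With $l_i=\sum_{k\ne i}h_{kJ}$,*
$$\tau_{iJ}-E(1-h_{iJ})\to0,\qquad w_{Ji}-a_ig(h_{iJ})\to0,\qquad z_{iJ}-\frac{Lh_{iJ}}{1+(L-1)h_{iJ}+l_i}\to0. \tag{4.4}$$

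*v. Learning at infinity: Assume H4. There is a set $\mathcal E\subset[0,\infty)$ of Lebesgue measure zero, depending only on $M$, $N$, $L$, and $\alpha E$, such that if no $a_i$ lies in $\mathcal E$, then $h_{iJ}(t)$, $\tau_{iJ}(t)$, $w_{Ji}(t)$, and $z_{iJ}(t)$ converge for every $i$.*

Condition 4.3 holds, for example, when $\beta\le\delta\le\varepsilon\gamma$. For $h_{iJ}\in\{0,1\}$, equation 4.4 gives the limits $0$ and $L/(L+l_i)$ found by Wu et al. (2011). Appendix A compares the hypotheses of the two theorems.

The next theorem shows that part v needs an exceptional set and that part iv needs the first inequality in condition 4.3.

**Theorem 2.** *Let $n=1$, and fix $\alpha$ and $E$. In each case below there are $M,N$ satisfying H3 and H4, values of the remaining parameters, and a trial for which condition 4.2 and part ii hold. The numbers $\epsilon_p$ and $\beta/\epsilon_c$ can be taken arbitrarily small.*

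*vi. Endless drift: For $m=3$, $L=1$, and any $\beta,\gamma,\delta$ with $\beta\le\gamma/4$, the trial can be chosen so that $z_{31}(t)$ has no limit, with $K$ depending only on $\alpha E$.*

*vii. Periodic learning: For $m=104$, $L=208$, $\delta=1$, and any sufficiently small $\beta=\gamma$, the trial can be chosen so that the vector of bottom-up weights is periodic and nonconstant for $t\ge\Gamma$.*

**4.1 Proof of Theorem 1.** The proof consists of seven lemmas. The first two concern the competition. In them, $o(1)$ refers to $\epsilon_p,\beta/\epsilon_c\to0$ and is uniform in $t$, $\gamma$, and $\delta$. By H2,
$$0\le a_i-f_p(x_i(s))=O(e^{-(s+1)/\epsilon_p}),\qquad s\ge-E. \tag{4.5}$$
Let $\zeta$ be the supremum of these differences over $i$ and $s\ge-E$. Since $E<1$, we have $\zeta=o(1)$.

**Lemma 1.** *Selection of the winner: The first time $\Gamma$ at which some $y_j$ equals $\eta_c$ is finite. Only $y_J$ reaches $\eta_c$ at that time, it crosses upward, and $e^{-\Gamma/\beta}=o(1)$.*

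**Proof.** As long as $C_j$ has not been active, its weights are frozen and $h_{ij}=h_{ij}^*+O(\zeta)$. Equations 3.3 and 3.4 then give
$$|T_j(t)-T_j^*|=O(\zeta+e^{-t/\beta}). \tag{4.6}$$
While no neuron is active,
$$\epsilon_c\dot y_j=T_j^*-(1+T_j^*)y_j+(1-y_j)(T_j-T_j^*).$$
Variation of constants yields
$$y_j(t)=Y_j(t/\epsilon_c)+O(\zeta+\beta/\epsilon_c),\qquad Y_j(s)=\frac{T_j^*}{1+T_j^*}\big(1-e^{-(1+T_j^*)s}\big).$$
By condition 4.2, the strictly increasing function $Y_J$ passes $\eta_c$ at some $s_J>0$, and $Y_j(s_J)<\eta_c$ for $j\ne J$. Hence only $y_J$ reaches the threshold first, and $\Gamma/\epsilon_c=s_J+o(1)$. It follows that $e^{-\Gamma/\beta}=o(1)$ and $T_J(\Gamma)=T_J^*+o(1)$. Thus $\dot y_J>0$ near $\Gamma$ for either value of $f_c(y_J)$. ∎

**Lemma 2.** *Persistence and lasting excitation: Parts i to iii hold.*

**Proof.** Fix $i$, drop the indices $i,J$, and consider the box
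$$0\le\tau\le E(1-\underline h),\qquad |a-w|\le\sigma-\zeta,\qquad \theta\le z\le1.$$
For small $\zeta$, it contains the initial state. Inside it, $|f_p(x)-w|\le\sigma$, so $h\ge\underline h$. We check its faces.

At $\tau=E(1-\underline h)$, we have $\dot\tau\le0$. The target of $w$ in equation 3.5 lies within $aq(\underline h)+\zeta$ of $a$, and this is at most $\sigma-\zeta$ for small $\zeta$. At $z=\theta$, the bracket in equation 3.6 is at least
$$h\,[L(1-\theta)+\theta]-m\theta\ \ge\ L\underline h-\theta[m+(L-1)\underline h]\ \ge\ 0.$$
The box is therefore invariant, which proves part iii. It also gives $T_J(t)\ge T_{\min}-o(1)$.

After $\Gamma$, and for as long as only $C_J$ is active,
$$\epsilon_c\dot y_J=1+T_J-(2+T_J)y_J,\qquad \epsilon_c\dot y_j=T_j-(1+C+T_j)y_j\quad(j\ne J).$$
Here $T_j=T_j^*+o(1)$ by equation 4.6 and lemma 1. By condition 4.2, the first right-hand side is positive at $y_J=\eta_c$, and the second is negative at $y_j=\eta_c$. So no neuron reaches the threshold again. ∎

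We now reduce the learning equations to an autonomous system. For $t\ge\Gamma$, let $z_i=z_{iJ}$ and $p_i=1-\tau_{iJ}/E$, so that $e^{-\alpha\tau_{iJ}}=g(p_i)$. Define $v_i$ by $\gamma\dot v_i=g(p_i)-v_i$ and $v_i(\Gamma)=1$, and put $\mu_i(v)=M(a_i(1-v))$. Each $\mu_i$ is nondecreasing and $K$-Lipschitz.

By equations 3.5 and 4.5, there is $\nu>0$ with
$$w_{Ji}=a_iv_i+O(e^{-\nu t}),\qquad h_{iJ}=\mu_i(v_i)N(z_i)+O(e^{-\nu t}).$$
Hence $X=(p_i,v_i,z_i)_{i=1}^m$ satisfies
$$\dot X=F(X)+O(e^{-\nu t}), \tag{4.7}$$
where $\dot X=F(X)$ denotes the system
$$\beta\dot p_i=h_i-p_i,\qquad \gamma\dot v_i=g(p_i)-v_i,\qquad \delta\dot z_i=\ell(z_i)h_i-uz_i, \tag{4.8}$$
$$h_i=\mu_i(v_i)N(z_i),\qquad u=1+\sum_kh_k,\qquad \ell(z)=L(1-z)+2z.$$
The last equation of system 4.8 can also be written as
$$\delta\dot z_i=Lh_i-\chi_iz_i,\qquad \chi_i=u+(L-2)h_i\ge\min\{1,L\}.$$

Let $\bar L=\max\{L,2\}$. Whenever $\sum z_i\ge\bar L$, we have $\delta\sum\dot z_i\le\bar L(u-1)-u\bar L=-\bar L$. The same computation applies to equation 3.6. So $X(t)$ eventually stays in the compact convex set
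$$\Omega=\Big\{X:\ p_i,z_i\in[0,1],\ v_i\in[g(0),1],\ \sum z_i\le\bar L\Big\},$$
which is forward invariant for system 4.8.

**Lemma 3.** *A Lyapunov function: There are $\varepsilon,c>0$, depending only on $K,L,\alpha E$, with the following property. Under condition 4.3, some Lipschitz function $V$ on $\Omega$ satisfies $\dot V\le-c\,\delta|F|^2$ almost everywhere along every solution of system 4.8.*

**Proof.** In this proof, positive constants $c$ and the constants in $O(\cdot)$ depend only on $K,L,\alpha E$. We suppress the index $i$, over which all sums run, and write $\mu,N$ for $\mu_i(v_i(t)),N(z_i(t))$. It suffices to treat solutions with all $z_i>0$, since the integrated inequality extends to the others by continuity.

Take $\varepsilon\le e^{-\alpha E}/2$, and set
$$\lambda=e^{\alpha E}\beta/\gamma\le\tfrac12,\qquad r=N^2/z\le K,$$
$$\tilde v=(1-\lambda)v+\lambda g(p)=v+\lambda\gamma\dot v,\qquad \Delta=\mu(\tilde v)-\mu(v).$$
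By monotonicity, the following five quantities are nonnegative:
$$\mathcal N=\delta\sum\frac{\mu\dot N\dot z}{z},\qquad \mathcal M=\gamma\sum r\dot\mu\dot v,\qquad \mathcal W=\frac1\lambda\sum r\Delta\dot v,$$
$$\mathcal Z=\delta\sum\frac{\dot z^2}{z},\qquad \mathcal P=\delta\sum\dot p^2.$$
Let $\mathcal S$ be their sum. The Lipschitz bounds and condition 4.3 give
$$\gamma\sum r\dot\mu^2\le K\mathcal M,\qquad \sum r\Delta^2\le K\lambda^2\gamma\,\mathcal W=O(\varepsilon\delta)\,\mathcal W,\qquad \delta\sum\frac{\dot h^2}{z}\le2K(\mathcal N+\mathcal M). \tag{4.9}$$

*Step 1: The competition among coordinates.* Let
$$V_1=\frac{u^2}2-\sum\frac{\ell(z)h^2}{2z},\qquad B(z)=L\int_0^z\frac{N(s)^2}{s^2}\,ds.$$
Since $(\ell(z)/z)'=-L/z^2$ and $u-\ell(z)h/z=-\delta\dot z/z$,
$$\dot V_1=-\mathcal N-\delta\sum\frac{N\dot\mu\dot z}{z}+\frac12\sum\mu^2\dot B.$$
The middle term has modulus at most $(\delta\sum r\dot\mu^2)^{1/2}\mathcal Z^{1/2}$. By equation 4.9,
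$$\dot V_1\le-\mathcal N+\frac12\sum\mu^2\dot B+O(\sqrt\varepsilon)\,\mathcal S. \tag{4.10}$$
Steps 2 and 3 cancel the term containing $\dot B$.

*Step 2: A comparison function.* For $s\in[g(0),1]$, let $G(s,z)=\mu(s)N(z)-g^{-1}(s)$. We construct a bounded Borel function $b$ such that $R(s,z)=\mu(s)B(z)-b(s)$ satisfies
$$R(s,z)\,G(s,z)\ge c\,r\,G(s,z)^2. \tag{4.11}$$

If $G(s,\cdot)$ has no zero, then $-1\le G(s,\cdot)<0$. In this case, put $b(s)=B(1)+1$. Then $R\le-1$, and equation 4.11 holds because $r\le K$.

Otherwise, let $z_s$ be the least zero, and put $b(s)=\mu(s)B(z_s)$. For $z<z_s$,
$$B(z_s)-B(z)\ge LN(z)^2\,\frac{z_s-z}{zz_s}\ge\frac LK\,r\,[N(z_s)-N(z)].$$
For $z>z_s$, the bound $N'\le K$ gives
$$B(z)-B(z_s)\ge\frac{L}{3Kz^2}[N(z)^3-N(z_s)^3]\ge\frac L{3K}\,r\,[N(z)-N(z_s)].$$
Since $R=\mu(s)[B(z)-B(z_s)]$ and $G=\mu(s)[N(z)-N(z_s)]$, equation 4.11 follows.

*Step 3: The delay and the template.* Write $R^\pm=\max\{\pm R,0\}$, $v_-=\min\{v,\tilde v\}$, and $v_+=\max\{v,\tilde v\}$. Let $V_2$ be the sum over $i$ of
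$$-\tfrac12\mu(g(0))^2B(z)-\int_{g(0)}^{v_-}R^+(s,z)\mu'(s)\,ds+\int_{g(0)}^{v_+}R^-(s,z)\mu'(s)\,ds. \tag{4.12}$$
We estimate separately the variation through $z$ and through $v_\pm$. Differentiation in the limits is valid when $v_\pm$ are Lebesgue points of $b$ and $\mu'$. At almost every time when one of them is not, its time derivative vanishes and it contributes nothing.

Expression 4.12 equals
$$-\tfrac12\mu(v)^2B(z)+\int_{g(0)}^vb\mu'\,ds+\int_{v_-}^vR^+\mu'\,ds+\int_v^{v_+}R^-\mu'\,ds.$$
The last two integrals together are $|\Delta|$-Lipschitz as a function of $B$. So the variation through $z$ is at most $-\frac12\mu^2\dot B+|\Delta\dot B|$. Since $|\dot B|\le LK\sqrt{r/z}\,|\dot z|$, equation 4.9 gives $\sum|\Delta\dot B|=O(\sqrt\varepsilon)\mathcal S$.

We claim that the variation through $v_\pm$ is at most $-(R(v,z)\dot\mu)^+$. Suppose $\dot v>0$, so that $v_-=v$ and $v_+=\tilde v$. The first integral in expression 4.12 contributes exactly $-(R(v,z)\dot\mu)^+$. The second contributes only if $R(\tilde v,z)<0$. In that case $G(\tilde v,z)\le0$, so $h\le\mu(\tilde v)N\le g^{-1}(\tilde v)$, and
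$$g(p)-g(h)\ge g(p)-\tilde v=(1-\lambda)\gamma\dot v>0.$$
As $\alpha Ee^{-\alpha E}\le g'\le\alpha E$ on $[0,1]$, we obtain
$$\dot{\tilde v}=(1-\lambda)\dot v-\frac\lambda\beta g'(p)(p-h)\le(1-\lambda)\dot v\Big(1-\frac{\lambda\gamma e^{-\alpha E}}{\beta}\Big)=0.$$
The second contribution is therefore nonpositive.

If $\dot v<0$, the two integrals exchange roles, and the reversed inequalities show that $R(\tilde v,z)>0$ implies $\dot{\tilde v}\ge0$. On the set where $\dot v=0$, we have $v_\pm=v$, so $\dot v_\pm=0$ almost everywhere there. The claim is proved.

By equation 4.11, $(R(v,z)\dot\mu)^+\ge c\,r\,G(v,z)\dot\mu$. Now
$$G(v,z)=\beta\dot p+[p-g^{-1}(v)].$$
The bracket has the sign of $\dot v$ and modulus at least $\gamma|\dot v|/(\alpha E)$. Also,
$$\beta\sum r|\dot p\dot\mu|\le\frac{K\beta}{\sqrt{\gamma\delta}}\sqrt{\mathcal P\mathcal M}=O(\sqrt\varepsilon)\,\mathcal S.$$
Adding these estimates to equation 4.10 yields
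$$\dot V_1+\dot V_2\le-c(\mathcal N+\mathcal M)+O(\sqrt\varepsilon)\,\mathcal S. \tag{4.13}$$

*Step 4: The remaining dissipation.* The quantities $\mathcal N$ and $\mathcal M$ vanish where $N$ and $M$ are flat, so we need further terms.

Let $f=\ell(z)h-uz=\delta\dot z$ and $V_3=\sum f^2/z$. Then $\dot f=\ell(z)\dot h-z\dot u-\chi\dot z$, and
$$\dot V_3=\sum\Big[\frac{2\delta\dot z}{z}\big(\ell(z)\dot h-z\dot u\big)-\frac{\delta\dot z^2}{z}\Big(2\chi+\frac fz\Big)\Big].$$
Here $2\chi+f/z=\chi+Lh/z\ge\min\{1,L\}$. By the Cauchy–Schwarz inequality, $\sum z\dot u^2\le\bar L^2\sum\dot h^2/z$, with no dependence on $m$. Young's inequality and equation 4.9 now give
$$\dot V_3\le-c\mathcal Z+O(\mathcal N+\mathcal M).$$

For $V_4=(\delta/\beta)\sum(h-p)^2$, we have
$$\dot V_4=2\delta\sum\dot p(\dot h-\dot p)\le-\mathcal P+O(\mathcal N+\mathcal M).$$

Next, let $\Upsilon=\int_v^{\tilde v}[\mu(s)-\mu(v)]\,ds$ and $V_5=-\lambda^{-1}\sum r\Upsilon$. We have
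$$0\le\Upsilon\le\lambda|\Delta|,\qquad \dot\Upsilon=\Delta\dot{\tilde v}-\lambda\gamma\dot v\dot\mu,\qquad |\dot r|\le2K\sqrt{r/z}\,|\dot z|.$$
With the second bound in equation 4.9, these imply
$$\dot V_5=-(1-\lambda)\mathcal W+\mathcal M-\sum\Big[r\Delta g'(p)\dot p+\frac{\dot r\Upsilon}{\lambda}\Big]\le-\tfrac12\mathcal W+\mathcal M+O(\sqrt\varepsilon)\,\mathcal S.$$

Finally, $V_6=(\delta/\gamma)\sum(g(p)-v)^2$ satisfies $\dot V_6\le-\delta\sum\dot v^2+O(\mathcal P)$.

*Step 5: Assembly.* Put
$$V=V_1+V_2+\eta(V_3+V_4+V_5)+\eta^2V_6.$$
For a small constant $\eta>0$, equation 4.13 and step 4 give
$$\dot V\le-c\Big(\mathcal S+\delta\sum\dot v^2\Big)+O(\sqrt\varepsilon)\,\mathcal S.$$
Choose $\varepsilon$ so that the last term is absorbed. Since $z\le1$, the stated inequality follows.

The only divisions by $z$ in $V$ occur in $B$, whose integrand is bounded, and in $h^2/z$, $f^2/z$, and $N^2/z$. The functions $h,f,N$ are Lipschitz and vanish at $z=0$, so these quotients are Lipschitz. Hence so is $V$. ∎

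From here on, constants may depend on all parameters.

**Lemma 4.** *Stabilization: $F(X(t))\to0$, and part iv holds.*

**Proof.** Along a solution of system 4.8, $|F|$ changes at most by a fixed factor in unit time, because $F$ is Lipschitz. Compare $X$ on $[t,t+1]$ with the solution of system 4.8 starting at $X(t)$. Gronwall's inequality and lemma 3 give, for large $t$,
$$V(X(t+1))\le V(X(t))-c|F(X(t))|^2+O(e^{-\nu t}).$$
Since $V$ is bounded, $F(X(t))\to0$ along the integers. The same comparison extends this to all $t$. Part iv follows from the form of $F$. ∎

The limit set $\omega$ of $X(t)$ is thus a compact connected set of equilibria. An equilibrium is determined by its similarities, through
$$p_i=h_i,\qquad v_i=g(h_i),\qquad z_i=Z(h_i,u):=\frac{Lh_i}{u+(L-2)h_i}.$$
The function $Z$ increases strictly in $h$. Each $h_i$ is a root, in $[0,\min\{1,u-1\}]$, of $\Psi(\cdot\,;a_i,u)$, where
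$$\Psi(h;a,u)=M(aq(h))\,N(Z(h,u))-h.$$

Assume H4 for the rest of this section. Extend $M$ and $N$ affinely to negative arguments so that they are $C^1$ near $0$, and count $1$ as a break point of $N$. Call $(a,u)$ *regular* if at every root $h$, neither $aq(h)$ nor $Z(h,u)$ is a break point, and $\partial_h\Psi\ne0$.

**Lemma 5.** *Exceptional inputs: There is a null set $\mathcal E\ni0$, depending only on $M,N,L,\alpha E$, such that for $a\notin\mathcal E$:*

*a. The pair $(a,u)$ is regular for almost every $u>1$.*

*b. For every $u$, if $\Psi(\cdot\,;a,u)$ vanishes on an open interval, then $M(aq(\cdot))$ is constant on that interval.*

**Proof.** *Step 1: Part a.* By Fubini's theorem, it suffices to show that almost every $(a,u)\in(0,\infty)\times(1,\infty)$ is regular. Put $S(d,z)=M(d)N(z)$. On $\{0<S<1\}$, define the locally Lipschitz map
$$\Theta(d,z)=\Big(\frac{d}{q(S(d,z))},\ \frac{S(d,z)\,\ell(z)}{z}\Big).$$
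If $h\in(0,1)$ is a root, then $\Theta(aq(h),Z(h,u))=(a,u)$.

The lines on which $d$ or $z$ is a break point have a null image. Off these lines, $\Theta$ is $C^1$, and its critical values form a null set by Sard's theorem. If $\partial_h\Psi=0$ at the root, then along the regular curve $h'\mapsto(aq(h'),Z(h',u))$ we have $S=h'+o(h'-h)$. Hence $\Theta=(a,u)+o(h'-h)$ along it, and $(a,u)$ is a critical value. This settles the roots in $(0,1)$.

At $h=0$, the number $aq(0)$ is a break point for only countably many $a$. For any other $a$, the derivative $\partial_h\Psi=LM(aq(0))N'(0)/u-1$ vanishes for at most one $u$.

If $h=1$ is a root, then $M(0)=N(Z(1,u))=1$. Except for finitely many $u$, the point $Z(1,u)$ is not a break point, and $N'$ vanishes there because $N$ is maximal. Then $\partial_h\Psi=-a\alpha EM'(0)-1$, which vanishes for at most one $a$.

*Step 2: Part b.* Suppose part b fails at $(a,u)$ with $a>0$. Then there is a closed interval $\mathcal I\subset(0,1)$, with distinct rational endpoints, on which $\Psi=0$, no break point is met, and $M'(aq(h))\ne0$. Fix $\mathcal I$, and let $\Sigma$ be the set of all such pairs. We show that only countably many $a$ occur in $\Sigma$. Its isolated points are countable, so consider a nonisolated point $(a,u)$.

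Write $N(Z(h,u))=\tilde N(h/u)$. Let $e_M=dM'(d)/M(d)$ at $d=aq(h)$, and $e_N=y\tilde N'(y)/\tilde N(y)$ at $y=h/u$. Every point of $\Sigma$ satisfies
$$\log M(aq(h))+\log\tilde N(h/u)=\log h,\qquad h\in\mathcal I.$$
Differentiate this in $h$. Also take difference quotients along a sequence in $\Sigma$ for which $(\log a,\log u)$ approaches the given point with limiting unit direction $(s_1,s_2)$. The results are
$$e_M\,\frac{hq'(h)}{q(h)}+e_N=1,\qquad s_1e_M=s_2e_N\qquad\text{on }\mathcal I.$$
As $e_M\neq0$, we have $s_2\ne0$. Therefore, for $d\in aq(\mathcal I)$,
$$\frac{M(d)}{dM'(d)}=\frac{s_1}{s_2}+\varphi(d/a),\qquad \varphi(x)=-\frac{(1-x)[\alpha E+\log(1-x)]}{x}.$$

If uncountably many $a$ occurred, two intervals $aq(\mathcal I)$ and $a'q(\mathcal I)$ with $a\ne a'$ would have overlapping interiors. Then $\varphi(d/a)-\varphi(d/a')$ would be constant on an interval and, by analyticity, on $(0,\min\{a,a'\})$. This is impossible, since it is asymptotic to $\alpha E(a'-a)/d$ as $d\to0$. ∎

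Suppose now that no $a_i$ lies in $\mathcal E$. Decrease $\varepsilon$, if necessary, so that $\varepsilon\le\min\{1,L\}$.

**Lemma 6.** *Convergence of the degree of match: The function $u$ is constant on $\omega$.*

**Proof.** Suppose that $u(\omega)$ is a nondegenerate interval.

*Step 1: An arc of equilibria.* Choose an interior point $u_0$ with all $(a_i,u_0)$ regular. By compactness and the implicit function theorem, for $u$ in a small closed interval about $u_0$, the roots of each $\Psi(\cdot\,;a_i,u)$ lie on finitely many $C^1$ branches $h_i(u)$.

For each choice of branches, consider the set of $u$ for which $1+\sum h_i(u)=u$ and the corresponding equilibrium lies in $\omega$. These finitely many closed sets cover the interval, so one has an interior point. Thus $\omega$ contains a regular $C^1$ arc of equilibria, near which $F$ is $C^1$ and on which every $\partial_h\Psi(h_i;a_i,u)$ is nonzero. Let $X^*$ be an interior point of this arc.

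*Step 2: The spectrum at $X^*$.* Put
$$A_i=\mu_i'(v_i)N(z_i)g'(p_i)\ge0,\qquad \kappa_i=\mu_i(v_i)N'(z_i)\ell(z_i)\ge0,\qquad \Pi(s)=(1+\beta s)(1+\gamma s).$$
Perturbations proportional to $e^{st}$ satisfy
$$\Pi(s)\hat v_i=g'(p_i)\hat h_i,\qquad (\delta s+\chi_i)\hat z_i=\ell(z_i)\hat h_i-z_i\hat u.$$
Since $z_i=\ell(z_i)h_i/u$, elimination gives
$$Q_i(s)\hat h_i=-\frac{\kappa_ih_i}{u}\sum_k\hat h_k,\qquad Q_i(s)=\Big(1-\frac{A_i}{\Pi(s)}\Big)(\delta s+\chi_i)-\kappa_i.$$
The characteristic polynomial of $DF(X^*)$ is therefore a constant multiple of
$$\Pi(s)^m\,\Xi(s)\prod_iQ_i(s),\qquad \Xi(s)=1+\sum_i\frac{\kappa_ih_i}{uQ_i(s)}. \tag{4.14}$$

Because $\partial_hZ=\ell(z_i)/\chi_i$, we have $Q_i(0)=-\chi_i\partial_h\Psi\ne0$. For real $y\neq0$, with $\mathrm i=\sqrt{-1}$,
$$\frac{\operatorname{Im}Q_i(\mathrm iy)}{y}=\delta+A_i\,\frac{\chi_i(\beta+\gamma)-\delta+\delta\beta\gamma y^2}{|\Pi(\mathrm iy)|^2}\ge\delta,$$
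since $\delta\le\chi_i\gamma$. So $Q_i$ has no zero on the imaginary axis, and $Q_i'(0)\ge\delta$.

The tangent to the arc lies in the kernel of $DF(X^*)$. Hence $\Xi(0)=0$, and some $\kappa_ih_i$ is positive. It follows that $\Xi'(0)<0$ and that $\operatorname{Im}\Xi(\mathrm iy)\ne0$ for $y\neq0$. Thus $0$ is an algebraically simple eigenvalue and the only one on the imaginary axis.

*Step 3: No drift along the arc.* Choose linear coordinates $(\vartheta,Y)$ centered at $X^*$ in which $DF(X^*)=\operatorname{diag}(0,H)$, with $H$ hyperbolic. The arc is locally a graph $Y=\psi(\vartheta)$ with $\psi'(0)=0$. Let $\xi=Y-\psi(\vartheta)$. As $F$ vanishes on the arc, in a ball $U$ about $X^*$ we have
$$F=(0,H\xi)+o(1)|\xi|,\qquad \dot\xi=H\xi+o(1)|\xi|+O(e^{-\nu t}),$$
where $o(1)$ tends to zero with the radius. In particular, $|F|$ and $|\xi|$ are comparable.

Split $\xi=\xi^++\xi^-$ into unstable and stable parts, with norms adapted to $H$. For small $U$,
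$$\frac d{dt}\big(|\xi^+|-|\xi^-|\big)\ge c|\xi|-O(e^{-\nu t}).$$
If $X(t)\in U$ on $[t_1,t_2]$, integration gives
$$\int_{t_1}^{t_2}|\dot X|\,dt=O\big(|F(X(t_1))|+|F(X(t_2))|+e^{-\nu t_1}\big).$$
By lemma 4, this tends to zero as $t_1\to\infty$, uniformly in $t_2$. The trajectory comes arbitrarily close to $X^*$ at arbitrarily late times. It therefore stays in $U$ eventually and converges to $X^*$. This contradicts step 1. ∎

**Lemma 7.** *Learning at infinity: The set $\omega$ is a single point.*

**Proof.** Let $u_\infty$ be the value of $u$ on $\omega$, and let $[h_i^-,h_i^+]$ be the range of $h_i$ on $\omega$. Then $\Psi(\cdot\,;a_i,u_\infty)$ vanishes on this range. Suppose that $\omega$ is not a point, so that some range is nondegenerate.

Choose $X^*\in\omega$ for which $\mathcal A=\{i:h_i^-<h_i(X^*)<h_i^+\}$ has the most elements. Then $\mathcal A\neq\emptyset$. Let $U$ be a small closed ball about $X^*$ that does not contain $\omega$. On $\omega\cap U$, the indices in $\mathcal A$ remain interior to their ranges. By maximality, every other $h_i$ is at an endpoint of its range and so equals $h_i(X^*)$.

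Let $i\in\mathcal A$. By lemma 5b, $\mu_i$ is constant near $v_i(X^*)$. Every $z$ near $z_i(X^*)>0$ equals $Z(h,u_\infty)$ for a root $h$ near $h_i(X^*)$. Hence $\ell(z)\mu_iN(z)=u_\infty z$ for such $z$. While $X(t)\in U$, equation 4.7 thus gives
$$\delta\frac{d}{dt}\log z_i=u_\infty-u+O(e^{-\nu t}),\qquad i\in\mathcal A.$$
During a stay in $U$ that begins at time $t_1$, the ratios $z_i/z_k$ with $i,k\in\mathcal A$ change by only $O(e^{-\nu t_1})$.

The trajectory travels, at arbitrarily late times, from points tending to $X^*$ to the boundary of $U$. The first exit points accumulate at some $X'\in\omega\cap\partial U$. By the preceding paragraph, $z_i(X')=\varrho\,z_i(X^*)$ for all $i\in\mathcal A$, with a common factor $\varrho>0$.

If $\varrho\neq1$, then all differences $h_i(X')-h_i(X^*)$ with $i\in\mathcal A$ are nonzero and have the same sign, while the others vanish. This contradicts $u(X')=u(X^*)$. If $\varrho=1$, then $X'=X^*$, which is also impossible. ∎

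Lemma 7 gives part v and completes the proof of theorem 1.

## 5 Proof of Theorem 2

In both examples, take $f_p(x)=\min\{x,1\}$ and $I_i=2$. For small $\epsilon_p$, we have $f_p(x_i(t))=a_i=1$ for all $t\ge-E$. Take $\eta_c<1/2$ and $D$ large, so that condition 4.2 holds.

Before $\Gamma$, the similarities are constant and $p_i(t)=h_i+(1-h_i)e^{-t/\beta}$. Hence $T_1(t)\ge T_1^*$, and the threshold is crossed transversally. The time $\Gamma$ is continuous in $\epsilon_c$ and comparable to it. It depends on $M$ and the templates only through the initial similarities. After $\Gamma$, the neuron stays active because $\eta_c<1/2$, and system 4.8 holds exactly with $v_i=w_{1i}$.

**Part vi.** Let $N(z)=\min\{10z,1\}$. We prescribe the similarities and then construct $M$. For $t\ge\Gamma$, put $s=t-\Gamma+s_0$ and
$$h_1=\frac23+\frac\delta s,\qquad h_2=\frac13-\frac\delta s\Big(1+\frac12\cos\log s\Big),\qquad h_3=2z_3,\qquad z_3=\frac1{20}e^{\frac12\sin\log s}.$$
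Choose $s_0$ large, and then $\epsilon_c$ large.

For $L=1$, the bottom-up equation reads $\delta\dot z_i=h_i-(u-h_i)z_i$, and the function $z_3$ above satisfies it. Start $z_1,z_2$ at $1/2$. They stay above $1/10$ because $h_1,h_2>3/10$. Thus $N(z_1)=N(z_2)=1$, while $N(z_3)=10z_3$.

Since $h_3<1/6$, we have $p_3\le1/5$ for $t\geq\Gamma$. Starting from $v_3=g(0)$, we therefore have $1-v_3\ge q(1/5)$ at all times. Setting $M=1/5$ on $[q(1/5),1]$ produces the prescribed $h_3$.

For $i=1,2$, the function $h_i$ tends to a limit $\bar h_i$, with $\dot h_i\ne0$ and $\ddot h_i/\dot h_i=O(1/s)$. Solve the first two equations of system 4.8, choosing the initial template so that $\dot v_i(\Gamma)=g'(\bar h_i)\dot h_i(\Gamma)$. The ratios $r_1=\dot p_i/\dot h_i$ and $r_2=\dot v_i/(g'(\bar h_i)\dot h_i)$ obey
$$\beta\dot r_1=1-\Big(1+\beta\frac{\ddot h_i}{\dot h_i}\Big)r_1,\qquad \gamma\dot r_2=\frac{g'(p_i)}{g'(\bar h_i)}\,r_1-\Big(1+\gamma\frac{\ddot h_i}{\dot h_i}\Big)r_2.$$
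Here $r_2(\Gamma)=1$, and $r_1(\Gamma)$ is as small as we please. With our choice of $s_0$ and $\epsilon_c$, uniformly in $t$,
$$r_1=1-e^{-(t-\Gamma)/\beta}+o(1),\qquad |r_2-1|\le\beta/\gamma+o(1)\le\tfrac12.$$
Both ratios tend to $1$ as $t\to\infty$.

Consequently, $M(1-v_i(t)):=h_i(t)$ defines a decreasing $C^1$ function on a short closed interval with endpoint $q(\bar h_i)$. Its slope has modulus at most $2/g'(0)$. Since $0<q(2/3)<q(1/3)<q(1/5)$, we can join the three pieces linearly, with $M(0)=1$ and $M=0$ on $[2,\infty)$. This $M$ satisfies H3 and H4, with a Lipschitz bound depending only on $\alpha E$. The prescribed functions form a trial, and $z_3$ has no limit. ∎

**Part vii.** Restrict system 4.8 to the six-dimensional invariant subspace on which the first 103 coordinates agree. Label those coordinates 1 and the last one 2. We place an equilibrium at $h_1=1/206$, $h_2=1/2$. Then
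$$u=2,\qquad \chi_1=3,\qquad \chi_2=105,\qquad z_1=\tfrac{104}{309},\qquad z_2=\tfrac{104}{105}.$$
Choose monotone piecewise linear functions with
$$N(z_1)=\tfrac12,\qquad N(z_2)=\tfrac34,\qquad M(q(h_1))=\tfrac1{103},\qquad M(q(h_2))=\tfrac23.$$
Make them affine near these points, with slopes such that $A_1=2$, $A_2=0$, $\kappa_1=4$, and $\kappa_2=\kappa$, a parameter near $148$.

As in equation 4.14, the characteristic equation is $\Pi^2[Q_1Q_2+Q_2+\frac\kappa4Q_1]=0$. At $\beta=\gamma=0$, it becomes
$$(s+6)\big(s+105-\tfrac34\kappa\big)+\tfrac14\kappa=0.$$
For $\kappa=148$, this is $s^2+1=0$, and the real part of the roots has derivative $3/8$ in $\kappa$. By the implicit function theorem, a transversal crossing persists for small $\beta=\gamma$. The other four roots are $-1/\gamma$ (twice) and $(-1\pm\sqrt2+o(1))/\gamma$.

Hopf's theorem applies to a smooth family in which a simple conjugate pair crosses the imaginary axis transversally and no other eigenvalue lies on that axis. It gives nonconstant periodic orbits shrinking to the equilibrium, tangent to the critical eigenspace (Marsden & McCracken, 1976). Here the critical eigenvector has $\hat h_1\ne0$, since otherwise $\hat u=\hat h_2=0$ and it would vanish. Hence $\hat p_1\neq0$, and $\hat z_1\ne0$ because $\Pi\ne A_1$ at the critical eigenvalue. So $p_1$ and $z_1$ are nonconstant on small orbits.

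Pick a point on such an orbit with $p_1>h_1$, and use its weights as initial weights. Choose $\epsilon_c$ so that
$$e^{-\Gamma/\beta}=\frac{p_1-h_1}{1-h_1}.$$
For small orbits, this makes $\beta/\epsilon_c$ small. At time $\Gamma$, the trial agrees with the chosen point except for a small discrepancy in $p_2$. Since $M$ is constant near $q(1/2)$, this discrepancy affects only $p_2$ and $v_2$. The bottom-up weights therefore follow the periodic orbit. ∎

## 6 Conclusion

The binary analysis of PART-D rests on similarity staying constant during a trial. Theorem 1 shows that the network can work without this property. With a monotone Lipschitz product measure, a single neuron still wins under the stated threshold and speed conditions. When the templates are slow in the sense of condition 4.3, learning is dissipative, and the required separation of time scales does not grow with the dimension. For piecewise $C^1$ measures and almost every vector of input signals, learning has a limit.

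Some questions remain. Equation 4.4 expresses the limiting weights through the limiting similarities, but it does not say which equilibrium is selected when there are several. We have not extended the finite-time update formulas in the second theorem of Wu et al. (2011). We also do not know whether the bound on $\beta^2/(\gamma\delta)$ is necessary, or whether lemma 3 holds for similarity measures that are not products.

## Appendix A: The Binary Similarity Measure

Consider the measure of section 2.1, with $0<\theta\le L/(L+m-1)$ and $|a_i-w_{ji}(0)|\ne\sigma$ for all $i,j$. Choose $\xi\in(0,\theta)$ so that no $|a_i-w_{ji}(0)|$ lies in $[\sigma,\sigma+2\xi]$ and no $z_{ij}(0)$ lies in $(\theta-\xi,\theta)$. Let $M$ fall linearly from 1 to 0 on $[\sigma,\sigma+\xi]$, and let $N$ rise linearly from 0 to 1 on $[\theta-\xi,\theta]$, both being constant elsewhere.

If $h_{iJ}^*=1$, then $\sigma_i=\sigma$ and $\theta_i=\min\{z_{iJ}(0),L/(L+m-1)\}$ are admissible. On the invariant box of lemma 2, the binary and fuzzy measures both equal 1.

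If $h_{iJ}^*=0$, take $\theta_i=0$ and $\sigma_i$ large. If $z_{iJ}(0)\le\theta-\xi$, this inequality persists. Otherwise, the template needs a time of order $\gamma$ after $\Gamma$ to come within $\sigma+\xi$ of the signal, and meanwhile $\delta\dot z_{iJ}\le-z_{iJ}$. For small $\delta/\gamma$, the weight falls below $\theta-\xi$ first and stays there. In either case, both measures remain 0.

The weights of the losers are frozen, so the fuzzy trial is also a binary trial with constant similarities. Its limits follow by integrating linear equations, without condition 4.3. Thus, for small $\epsilon_p$, $\beta/\epsilon_c$, and $\delta/\gamma$, all four conclusions of theorem 1 of Wu et al. (2011) hold under condition 4.2 with
$$T_{\min}=D\sum_{h^*_{iJ}=1}a_i\min\Big\{z_{iJ}(0),\frac L{L+m-1}\Big\}.$$

Their hypotheses imply this condition. First, their lower bound $(1+T_j^*)/(2+T_j^*+C)$ on $\eta_c$ exceeds $T_j^*/(1+T_j^*+C)$. Second, the constant that they call $T_{\min}$ must be smaller than every $DLa_i/(L+m-1)$ and smaller than
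$$T_J^*-De^{-\alpha E}\sum_iz_{iJ}(0)a_i=D(1-e^{-\alpha E})\sum_{h^*_{iJ}=1}z_{iJ}(0)a_i.$$
If some minimum in our sum equals $L/(L+m-1)$, the first requirement makes their constant smaller than ours. Otherwise, the second one does.
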